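# A Short Proof of Finite-Time Stability for the Multivariable Super-Twisting Algorithm with Uncertain Input Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Moreno, Ríos, Ovalle and Fridman on the multivariable generalized Super-Twisting algorithm (MGSTA). The theorem concerns a time- and state-dependent input matrix that satisfies two positivity conditions and one inequality limiting its uncertainty. It states that constant gains achieve global finite-time stability against perturbations of a prescribed structure with arbitrarily large known bounds. After the integrator state is rescaled, all perturbations fall into a single remainder, and the inequality gives the positivity of one $2\times2$ determinant. No hypothesis is added, and the gains are obtained in closed form.

**Index Terms:** Super-Twisting algorithm, finite-time stability, uncertain input matrix, high-gain scaling.

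## I. Introduction

The Super-Twisting algorithm (STA) of Levant [1], [2] rejects Lipschitz perturbations in finite time with a continuous control signal. Moreno and Osorio [3] showed that it admits Lyapunov functions that are quadratic in a nonlinear transform of the state. When the perturbation depends on the state, its derivative contains the control. Castillo, Fridman and Moreno [4] treated this algebraic loop in the scalar case.

For several inputs, Nagesh and Edwards [5] introduced a unit-vector STA, which was generalized in [6]. An unknown constant symmetric input matrix was allowed in [7]. Moreno, Ríos, Ovalle and Fridman [8, Theorem 1] then covered input matrices and perturbations that depend on both time and state. Later designs provide full-matrix gains, either for a componentwise algorithm [9] or for constant plant matrices in a polytope [10], [11]. These settings do not contain that of [8], and we know of no other proof of its theorem.

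The proof in [8] (arXiv version) keeps every perturbation inside a block matrix, which must be shown to be positive definite. This requires:

1. sixteen auxiliary matrix bounds and nine auxiliary functions;
2. a Schur complement estimate with fifteen terms;
3. a quadratic inequality for one gain, shown to be solvable by a limit in two further parameters.

The final passage to finite-time stability is referred to the literature.

In this paper the same theorem is proved without these three steps. The gains are placed on a curve $k_1\propto k$, $k_2\propto k^2$, and the integrator state is divided by $k$. The perturbations then need a single norm bound, and the Lyapunov calculation is done only for the unperturbed loop. The passage to finite-time stability is proved in full, including the instants at which the Lyapunov function is not differentiable.

The tools are known. The Lyapunov function, and the choice of $k_2$ that cancels one of its cross terms, are those of [8] in scaled coordinates, following [3]. Scaling the gains to dominate a perturbation is classical for homogeneous algorithms; see [2] and the proof of [12, Theorem 2]. The observation that solutions cross the set $x=0$ is used in [3] and [11]. The contribution is to show that the scaling also absorbs the algebraic loop in the non-homogeneous system of [8], which removes almost all of the computation.

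Section II shows the idea on a scalar system. Section III fixes the model, and Section IV states the theorem and the gains. Section V revisits an example from [8], and Section VI concludes. The Appendix contains the proof, which does not depend on the examples.

**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathrm{Sym}\{M\}=(M+M^T)/2$. Symmetric matrices are compared as quadratic forms.

## II. Motivation Example

Let $x$ be the velocity of a unit mass with smoothed dry friction,
$$\dot x=u-d\tanh x .$$
Apply $u=-k\phi_1(x)+v$, $\dot v=-\varepsilon k^2\phi_2(x)$, with $\phi_1,\phi_2$ as in (3) below. The derivative of the friction is proportional to $\dot x$, so it grows with the gain that is meant to dominate it. However, in the variable $\eta=(v-d\tanh x)/k$ the loop reads
$$\dot x=k(\eta-\phi_1),\qquad \dot\eta=-k\varepsilon\phi_2-d\,\mathrm{sech}^2(x)\,(\eta-\phi_1).$$
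The controller terms carry the factor $k$, and the friction term does not. The proof exploits the same separation in the general case.

## III. Problem Statement

The plant of [8] is
$$\dot x=f(t,x)+G(t,x)u,\qquad G=HG_0,\qquad H=I+\Delta_G, \tag{1}$$
with $x,u\in\mathbb R^n$. The matrix $G_0(t,x)$ is known and invertible, while $f$ and $\Delta_G(t,x)$ are uncertain. The MGSTA is
$$u=-k_1\phi_1(x)+bG_0^{-1}v,\qquad \dot v=-k_2\phi_2(x), \tag{2}$$
where $\phi_1(0)=0$ and, for $x\ne0$,
$$\phi_1=(\alpha\|x\|^{-p}+\beta)x,\qquad \phi_2=c\,\phi_1,\qquad c=\alpha(1-p)\|x\|^{-p}+\beta . \tag{3}$$
Here $\alpha,\beta,b>0$ and $0<p\le\frac12$.

For $x\neq0$, write the Jacobian of $\phi_1$ as
$$c\,\mathcal J=(\alpha\|x\|^{-p}+\beta)I-\alpha p\|x\|^{-p-2}xx^T .$$
Its eigenvalue is $c$ along $x$, and $\alpha\|x\|^{-p}+\beta\in[c,2c]$ on the orthogonal complement. Hence
$$\mathcal J=\mathcal J^T,\qquad I\le\mathcal J\le2I,\qquad \mathcal J\phi_1=\phi_1 . \tag{4}$$

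The perturbation has the structure
$$f=\Delta_1\phi_1+f_2,\qquad \frac{d}{dt}\big(H^{-1}f_2\big)=\Delta_2\phi_2+\Delta_3\dot x, \tag{5}$$
with matrices $\Delta_i(t,x)$. In the variable $z=v+b^{-1}H^{-1}f_2$, the closed loop is
$$
\begin{aligned}
\dot x&=-k_1G\phi_1+bHz+\Delta_1\phi_1,\\
\dot z&=-k_2\phi_2+b^{-1}(\Delta_2\phi_2+\Delta_3\dot x).
\end{aligned}\tag{6}
$$
In [8] the second equation is written without $b^{-1}$. This only rescales $\Delta_2$ and $\Delta_3$, whose bounds are arbitrary, so both forms are covered.

**Assumption 1.** There are constants $g_m,\gamma_1>0$ and $\gamma_3,\gamma_4,\gamma_5,\delta_1,\delta_2,\delta_3\ge0$ such that, for all $t\ge0$ and $x\ne0$:

1. $2\,\mathrm{Sym}\{G\}\ge g_mI$ and $2\,\mathrm{Sym}\{\mathcal JH\}\ge\gamma_1I$;
2. $\|\mathcal JG\|^2\le\gamma_3$, $\ 2\,\mathrm{Sym}\{\Delta_G\mathcal JG\}\le\gamma_4I$ and $\|\Delta_G\|^2\le\gamma_5$;
3. $\|\Delta_i\|\le\delta_i$ for $i=1,2,3$.

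These are the constants of [8], where $g_m,\gamma_1$ are written $g_m^\Delta,\gamma_1^\Delta$. The upper bounds $g_M^\Delta,\gamma_2^\Delta$ assumed there are not used. Note that $\gamma_3>0$, since $G\ne0$.

The coefficients are measurable, and solutions of (6) are understood in the sense of Filippov [13]. Since $p\le\frac12$, the right-hand side is locally bounded. Two standard facts are used:

- A solution exists from every initial condition and can be continued as long as it stays bounded.
- Suppose that a non-strict inequality is affine in the velocity and has continuous coefficients. If the vector field satisfies it on an open set of states, apart from the null set $x=0$, then solutions in that open set satisfy it for almost every $t$. This holds because Filippov velocities are obtained by limits and convex combinations that disregard null sets.

## IV. Main Result

**Theorem 1** ([8, Theorem 1]). *Let $\alpha,\beta,b>0$ and $p\in(0,\frac12]$. Suppose that Assumption 1 holds with*
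$$\gamma_1g_m>\gamma_4+2\sqrt{\gamma_3\gamma_5}. \tag{7}$$
*Then, whatever the values of $\delta_1,\delta_2,\delta_3$, there are constant gains $k_1,k_2>0$ that make the origin of (6) globally and robustly finite-time stable. That is, for every plant with these bounds, the origin is uniformly stable and every solution is identically zero after a finite time.*

The Appendix proves this for the following gains.

**Algorithm 1.**

1. From the bounds on the input matrix, compute
$$a=\frac{\gamma_1g_m-\gamma_4}{2\gamma_3},\qquad \varepsilon=\min\left\{\frac12,\ \frac{a^2\gamma_3-\gamma_5}{4(ag_m+\gamma_1)}\right\}. \tag{8}$$
Condition (7) says exactly that $a\sqrt{\gamma_3}>\sqrt{\gamma_5}$, so both numbers are positive.

2. From the bounds on the perturbations, compute
$$L=2\delta_1+\delta_2+\frac{\delta_3}{\beta}\big(1+\sqrt{\gamma_5}+a\sqrt{\gamma_3}+\delta_1\big). \tag{9}$$

3. Take any $k\ge\max\{1,\,4L/\varepsilon^2\}$ and set
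$$k_1=ak,\qquad k_2=\varepsilon k^2/b. \tag{10}$$

The input matrix thus determines the ratio $k_2/k_1^2$, and the perturbations determine only how large $k$ must be. This explains why the $\delta_i$ do not appear in (7). The gains are sufficient and may be conservative.

## V. Example

The academic example of [8] has $n=2$, $G_0=I$ and
$$\Delta_G=\begin{bmatrix}0&g(t)\\ g(t)&0\end{bmatrix},\qquad |g(t)|\le\bar g .$$
Condition (7) was checked there numerically for $\bar g=0.23$. It can also be checked by hand.

Let $\bar g\le\frac23$. By (4), one may take
$$g_m=2(1-\bar g),\qquad \gamma_3=4(1+\bar g)^2,\qquad \gamma_4=4\bar g(1+\bar g),\qquad \gamma_5=\bar g^2 .$$
For a unit vector $w$, put $s=w^T\mathcal Jw\ge1$. From $(\mathcal J-I)(2I-\mathcal J)\ge0$ it follows that $\|\mathcal Jw\|^2\le3s-2$. Therefore
$$w^T\mathcal JHw\ge s-\bar g\sqrt{3s-2}\ge1-\bar g,$$
because the middle expression is nondecreasing for $s\ge1$. Thus $\gamma_1=2(1-\bar g)$ is admissible, and (7) becomes $(1-\bar g)^2>2\bar g(1+\bar g)$. Algorithm 1 therefore applies, for all admissible $\alpha,\beta,b,p$, whenever
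$$\bar g<\sqrt5-2\approx0.236 .$$

## VI. Conclusions

The stability theorem of [8] has been proved under its original hypotheses. The Lyapunov estimate reduces to one norm bound and one $2\times2$ determinant, and it gives an explicit one-parameter family of stabilizing gains. Whether (7) can be relaxed is not addressed here.

## Appendix: Proof of the Main Result

Fix the gains as in Algorithm 1. In the first two steps, $x\ne0$.

***Step 1. Rescaling.*** Put $\xi=\phi_1(x)$, $\eta=bz/k$ and $\zeta=[\xi^T,\eta^T]^T$. Then $\dot x=k(H\eta-aG\xi)+\Delta_1\xi$. Since $\dot\xi=c\mathcal J\dot x$ and $\phi_2=c\xi$, system (6) becomes
$$
\dot\zeta=c\,(kF+e),\qquad
F=\begin{bmatrix}\mathcal J(H\eta-aG\xi)\\ -\varepsilon\xi\end{bmatrix},\qquad
e=\begin{bmatrix}\mathcal J\Delta_1\xi\\ (\Delta_2\xi+c^{-1}\Delta_3\dot x)/k\end{bmatrix}.
$$
We have $\|H\|\le1+\sqrt{\gamma_5}$, $\|G\|\le\|\mathcal JG\|\le\sqrt{\gamma_3}$, $\|\mathcal J\|\le2$, $c\ge\beta$ and $k\ge1$. The triangle inequality and (9) then give
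$$\|e\|\le L\|\zeta\|. \tag{11}$$

***Step 2. The Lyapunov function and its derivative.*** Let
$$V=\|\xi\|^2-2\xi^T\eta+\varepsilon^{-1}\|\eta\|^2 .$$
Since $\varepsilon\le\frac12$, this quadratic form in $\zeta$ is positive definite, with eigenvalues at most $1+1/\varepsilon\le2/\varepsilon$. So $V\le2\|\zeta\|^2/\varepsilon$ and $\|\nabla V\|\le4\|\zeta\|/\varepsilon$.

Using $\xi^T\mathcal J=\xi^T$ and $H-I=\Delta_G$,
$$
\begin{aligned}
\nabla V^TF&=2(\xi-\eta)^T\mathcal J(H\eta-aG\xi)-2(\eta-\varepsilon\xi)^T\xi\\
&=-2a\,\xi^TG\xi+2\eta^TN\xi-2\eta^T\mathcal JH\eta+2\varepsilon\|\xi\|^2,
\end{aligned}\tag{12}
$$
where $N=a\mathcal JG+\Delta_G^T$. By Assumption 1,
$$N^TN=a^2(\mathcal JG)^T\mathcal JG+2a\,\mathrm{Sym}\{\Delta_G\mathcal JG\}+\Delta_G\Delta_G^T\le m^2I,\qquad m=\sqrt{a^2\gamma_3+a\gamma_4+\gamma_5}.$$
Hence the first three terms in the last line of (12) add up to at most $-y^TMy$, where
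$$y=\begin{bmatrix}\|\xi\|\\ \|\eta\|\end{bmatrix},\qquad M=\begin{bmatrix}ag_m&-m\\-m&\gamma_1\end{bmatrix}.$$
By (8) and (7),
$$\det M=a(\gamma_1g_m-\gamma_4)-a^2\gamma_3-\gamma_5=a^2\gamma_3-\gamma_5>0 .$$
So $M$ is positive definite, and its smaller eigenvalue is at least $\det M/\operatorname{tr}M\ge4\varepsilon$. Thus $\nabla V^TF\le-2\varepsilon\|\zeta\|^2$. Together with (11) and $k\ge4L/\varepsilon^2$, this gives
$$\dot V\le-c\,(2\varepsilon k-4L/\varepsilon)\|\zeta\|^2\le-\varepsilon kc\,\|\zeta\|^2 .$$
Finally, $\beta\|x\|\le\|\zeta\|$ implies $c\ge\alpha(1-p)\beta^p\|\zeta\|^{-p}$. Therefore, for $x\neq0$,
$$\dot V\le-\mu V^{1-p/2},\qquad \mu=\varepsilon k\alpha(1-p)\beta^p(\varepsilon/2)^{1-p/2}>0. \tag{13}$$

***Step 3. Zeros of $x$ with $z\ne0$ are isolated.*** We first check that $\mathrm{Sym}\{H\}$ is uniformly positive definite, so that no continuity of $H$ is needed. For $x\ne0$, let $\ell=\|\mathcal J\|\in[1,2]$, and let $w$ be a unit eigenvector of $\mathcal J$ for $\ell$. Then $\ell g_m/2\le w^T\mathcal JGw\le\sqrt{\gamma_3}$. So $D=\ell I-\mathcal J$ satisfies $D\ge0$ and $\|D\|\le\ell-1\le\ell/2\le\sqrt{\gamma_3}/g_m$. From $\ell H=\mathcal JH+D+D\Delta_G$ we get
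$$\ell\,\mathrm{Sym}\{H\}\ge\left(\frac{\gamma_1}{2}-\frac{\sqrt{\gamma_3\gamma_5}}{g_m}\right)I .$$
By (7) and $\gamma_4\ge0$, it follows that $\mathrm{Sym}\{H\}\ge hI$ for a constant $h>0$.

Now let a solution pass through $(0,z_*)$ at time $t_*$, with $z_*\ne0$. The matrices in (6) are bounded and $\phi_1(x)\to0$ as $x\to0$. Hence $z_*^T\dot x\ge bh\|z_*\|^2/2$ in a neighborhood of $(0,z_*)$. So $z_*^Tx(t)$ is strictly increasing near $t_*$, and $t_*$ is an isolated zero of $x$.

***Step 4. Finite-time stability.*** Consider a solution on a compact interval $[t_1,t_2]$ where $V>0$. By Step 3, $x$ has finitely many zeros there. Away from them, $V^{p/2}$ is locally absolutely continuous in $t$, and by (13) its derivative is at most $-p\mu/2$ almost everywhere. Since $V$ is continuous at the zeros,
$$V(t_2)^{p/2}\le V(t_1)^{p/2}-\frac{p\mu}{2}(t_2-t_1). \tag{14}$$

A solution cannot leave the origin. Indeed, if $V(t_2)>0$ and $V$ vanished earlier, letting $t_1$ decrease to the last zero of $V$ before $t_2$ would contradict (14). Thus $V$ is nonincreasing along every solution.

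As a function of $(x,z)$, $V$ is continuous, positive definite, radially unbounded and independent of $t$. Hence the origin is uniformly stable, and all solutions are bounded and exist for all later times. By (14), a solution starting at time $t_0$ is zero for all
$$t\ge t_0+\frac{2\,V(t_0)^{p/2}}{p\mu}.$$
The gains, $V$ and $\mu$ depend on the plant only through the constants of Assumption 1. This proves Theorem 1. ∎

## References

[1] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, pp. 1247–1263, 1993.

[2] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, vol. 34, pp. 379–384, 1998.

[3] J. A. Moreno and M. Osorio, "Strict Lyapunov functions for the super-twisting algorithm," *IEEE Trans. Autom. Control*, vol. 57, pp. 1035–1040, 2012.

[4] I. Castillo, L. Fridman and J. A. Moreno, "Super-twisting algorithm in presence of time and state dependent perturbations," *Int. J. Control*, vol. 91, 2018.

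[5] I. Nagesh and C. Edwards, "A multivariable super-twisting sliding mode approach," *Automatica*, vol. 50, pp. 984–988, 2014.

[6] F. López-Caamal and J. A. Moreno, "Generalised multivariable supertwisting algorithm," *Int. J. Robust Nonlinear Control*, vol. 29, 2019.

[7] P. V. N. M. Vidal, E. V. L. Nunes and L. Hsu, "Multivariable super-twisting algorithm for a class of systems with uncertain input matrix," in *Proc. American Control Conf.*, 2016.

[8] J. A. Moreno, H. Ríos, L. Ovalle and L. Fridman, "Multivariable super-twisting algorithm for systems with uncertain input matrix and perturbations," *IEEE Trans. Autom. Control*, vol. 67, pp. 6716–6722, 2022; arXiv:2111.03535.

[9] J. A. Moreno and J. F. García-Mathey, "MIMO super-twisting controller using a passivity-based design," *J. Franklin Inst.*, 2024.

[10] J. C. Geromel, E. V. L. Nunes and L. Hsu, "Multivariable generalized super-twisting algorithm robust control of linear time-invariant systems," arXiv:2502.18868, 2025.

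[11] E. V. L. Nunes and L. Hsu, "Householder-based design of multivariable super-twisting algorithm," arXiv:2612.10115, 2026.

[12] Y. Chitour, M. Harmouche and S. Laghrouche, "Higher order super-twisting algorithm for perturbed chains of integrators of arbitrary order," arXiv:1507.07893, 2015.

[13] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988, §7.
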